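\documentclass[3p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\allowdisplaybreaks
\newcommand{\He}{\mathrm{He}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Fm}{\mathcal{F}_{\mathrm{mon}}}
\DeclareMathOperator{\sat}{sat}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{frontmatter}

\title{Observer design for Lur'e-type systems: conditions for error bounds
independent of the coupling strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A recent observer for Lur'e-type systems counters strong coupling by injecting
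a nonlinear output reconstructed by sliding modes. Its convergence theorem
needs a linear matrix inequality (LMI), bounded trajectories and a Lipschitz
nonlinearity. We implement the same injection without differentiation and
replace the LMI by a weaker condition: the existence of a contracting norm and
of a convex set of the kind used for the Skorokhod problem. The error is then
globally exponentially input-to-state stable, with linear gains that do not
depend on the component-wise nondecreasing part of the nonlinearity. That part
need only be continuous. For sigmoidal networks with an unrestricted input at
every node, and disturbances measured by their local integrals, the condition
is also necessary for given observer gains. If, in addition, the output is a
set of nodes with invertible mutual coupling, we characterize through a Schur
complement when any causal estimator has error bounds independent of the
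coupling strength. An explicit observer then attains the same rate and
overshoot. On an open set of Wilson--Cowan networks with few sensors our
condition holds, whereas for almost all of them the LMI is infeasible at
strong coupling.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Models of neural populations are often of Lur'e type, with linear dynamics
coupled through static nondecreasing firing rates. Only part of their state is
measured, and the coupling may be much stronger than the linear damping. It is
then natural to ask whether the accuracy of a state estimate has to deteriorate
as the coupling grows.

Observers for such systems are usually certified by an LMI derived from the
circle criterion~\cite{AK,FA}; see~\cite{Giaccagli,Gokhale} for recent versions
and~\cite{PDB} for contraction in non-Euclidean norms. The design of~\cite{AK}
allows unbounded slopes, under a matrix equality constraint. Measurement noise
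is harder to handle because it enters the argument of the nonlinearity. The
estimates of~\cite{Chong} use slope bounds, and those of~\cite{SL} hold while
the plant's state and input are bounded. The incremental estimates
of~\cite{Guiver} for infinite sectors are semi-global. Detectability is
necessary for robust estimation~\cite{SW,SM1}, and its exponential form
suffices for moving horizon estimation~\cite{SM2}, but these results do not say
how the constants vary with the coupling.

The closest work is that of Annabi~\cite{Annabi}, who reconstructs the output
derivative by sliding-mode observers and injects it through a second gain
$K'$. Theorem~1 of the present discussion's starting point, the ``Combined
observer'' theorem of~\cite{Annabi}, assumes an LMI, a $C^1$ Lipschitz
nonlinearity and a known compact set containing the trajectories. It gives
noise-free exponential convergence after a reconstruction time. For noise of
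size $\bar\nu$, the accompanying estimate has a term of order $\bar\nu^{1/2}$
whose constant depends on the coupling.

We strengthen that theorem and give a converse. Theorem~\ref{thm:main} has a
weaker hypothesis than the LMI, allows unbounded trajectories, and holds from
the initial time. Its bound is linear in the noise and is unaffected by the
nondecreasing nonlinearities that it covers, however steep. For sigmoidal
networks with a free input at every node, and disturbances measured by their
local integrals, its hypothesis is necessary for the given gains. For the same
networks observed through nodes with invertible mutual coupling,
Theorem~\ref{thm:all} extends necessity to all causal estimators, of any order.
When the switched system that appears in that theorem has an unbounded solution
under a smooth periodic gain, the noise gain of every estimator grows at least
linearly with the coupling.

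Several tools are borrowed. The change of variables that removes the output
derivative is standard for unknown-input and reduced-order
observers~\cite{DZX,AK}. Norms and invariant convex sets are classical for
linear differential inclusions~\cite{MP,Blanchini}. Condition (C2) below is a
form of the condition introduced by Dupuis and Ishii~\cite{DI} for Lipschitz
continuity of the Skorokhod map; see also~\cite{DR,KV}. What we add is that
these conditions decide the estimation problem in the settings just described.

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:observer} gives the
observer and the main theorem, and Section~\ref{sec:comparison} compares its
hypothesis with the LMIs. Section~\ref{sec:limits} treats arbitrary estimators.
Section~\ref{sec:examples} works out three examples, and
Section~\ref{sec:conclusion} summarizes.

\section{Problem statement}
\label{sec:problem}

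\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\iota_i$
for the $i$th basis vector, $\jj=\sqrt{-1}$, and $\He\{X\}=X+X^\top$. A general
norm $|\cdot|$ has the logarithmic norm
$\mu(X)=\lim_{h\downarrow0}(|I+hX|-1)/h$. The function $\mu$ is continuous and
positively homogeneous, and $\mu(X)\le-\rho$ if and only if
$|\ee^{tX}|\le\ee^{-\rho t}$ for all $t\ge0$. The normal cone of a convex set
$Z$ at $z\in Z$ is $N_Z(z)=\{\ell:\ell^\top(z'-z)\le0\text{ for all }z'\in Z\}$.

The plant is
\begin{equation}
\label{eq:system}
\dot x=Ax+Wf(Hx)+Bu+p,\qquad y=Cx+\nu,
\end{equation}
with $x\in\R^n$, $y\in\R^{n_y}$ and $f:\R^m\to\R^m$. The model
of~\cite{Annabi} has $H=I$. The known input $u$ and the unknown disturbance $p$
are locally integrable, and the noise $\nu$ is measurable and locally bounded.
Put
\[
\bar\nu(t)=\sup_{[0,t]}\|\nu\|,\qquad
\bar p(t)=\sup\Bigl\{\Bigl\|\int_{t_1}^{t_2}p\Bigr\|:
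0\le t_1\le t_2\le t,\ t_2-t_1\le1\Bigr\}.
\]
Since $\bar p(t)\le\sup_{[0,t]}\|p\|$, an estimate in terms of $\bar p$ implies
the usual one. It also covers large, rapidly oscillating disturbances.

\begin{assumption}
\label{ass:f}
Let $\cD\subset\R^{m\times m}$ be nonempty and compact, and let
$\cI\subseteq\{1,\dots,m\}$. The nonlinearity belongs to the class
$\cF(\cD,\cI)$ of maps
\[
f(v)=f_0(v)+\sum_{i\in\cI}\phi_i(v_i)\,\iota_i,
\]
where each $\phi_i:\R\to\R$ is continuous and nondecreasing, and for all $v,v'$
there is $D\in\cD$ with $f_0(v')-f_0(v)=D(v'-v)$.
\end{assumption}

The class $\Fm=\cF(\{0\},\{1,\dots,m\})$ consists of all continuous
component-wise nondecreasing maps. The sector condition of~\cite{Annabi} is
also covered. It asks that, for diagonal $\Gamma\succeq0$ and $\Lambda\succ0$,
the increments $\zeta=v'-v$ and $\delta=f(v')-f(v)$ satisfy
\begin{equation}
\label{eq:sector}
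\delta^\top\Lambda(\delta-\Gamma\zeta)\le0 .
\end{equation}
Equivalently,
$\|\Lambda^{1/2}(2\delta-\Gamma\zeta)\|\le\|\Lambda^{1/2}\Gamma\zeta\|$. This
says that $f\in\cF(\cD_{\Gamma,\Lambda},\emptyset)$, where
$\cD_{\Gamma,\Lambda}
=\{\frac12(I+\Lambda^{-1/2}\Delta\Lambda^{1/2})\Gamma:\|\Delta\|\le1\}$.

Our converse results concern the networks
\begin{equation}
\label{eq:network}
\Sigma_s:\qquad \dot x=Ax+sW\sigma(x)+u+p,\qquad y=Cx+\nu,
\end{equation}
where $s>0$ is the coupling strength and $u$ is unrestricted. The fixed
function $\sigma\in C^1(\R)$ acts component-wise and satisfies $\inf\sigma'=0$
and $\sup\sigma'=1$, as does $1/(1+\ee^{-4v})$. Thus $H=B=I$ and $f=s\sigma$.
This map lies both in $\Fm$ and in $\cF(\cD_s,\emptyset)$, where $\cD_s$ is the
set of diagonal matrices with entries in $[0,s]$.

\begin{remark}[Attainable slopes]
\label{rem:slopes}
Any smooth curve $x$ solves $\Sigma_s$ for a suitable input, and $\sigma'$
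takes every value in $(0,1)$. Hence, on a bounded interval, every measurable
$D(t)\in\cD_s$ is an almost everywhere limit of Jacobians $s\sigma'(x(t))$
along smooth curves: approximate $D$ by a step function with diagonal entries
in $(0,s)$, and join the corresponding points by fast transitions. Solutions of
linear differential equations converge uniformly on such an interval when their
coefficients converge boundedly almost everywhere.
\end{remark}

\noindent\textbf{Observer design problem.}
An \emph{estimator} is any rule that computes $\hat x(t)$ from a guess
$\hat x_0$ and the restrictions of $u$ and $y$ to $[0,t]$. It may depend on
$f$. We seek one that satisfies, with $\rho>0$,
\begin{equation}
\label{eq:bound}
\|\hat x(t)-x(t)\|\le\kappa\,\ee^{-\rho t}\|\hat x_0-x(0)\|
+c\,\bigl(\bar\nu(t)+\bar p(t)\bigr)
\end{equation}
for all $\hat x_0,u,p,\nu$ and all solutions of~\eqref{eq:system}, as long as
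they exist. We call $\kappa$ the overshoot, $\rho$ the rate and $c$ the noise
gain. We want all three to be independent of the coupling.

\section{Observer and convergence theorem}
\label{sec:observer}

Given gains $K,K'\in\R^{n\times n_y}$ and $E\in\R^{m\times n_y}$, set
\begin{equation}
\label{eq:shorthand}
T=I-K'C,\qquad F=TA-KC,\qquad G=TW,\qquad R=H-EC .
\end{equation}
Let $g_i$ be the columns of $G$ and $r_i^\top$ the rows of $R$. The observer is
\begin{equation}
\label{eq:observer}
\begin{cases}
\dot\xi=T\bigl(A\hat x+Wf(\hat\zeta)+Bu\bigr)+K(y-C\hat x),
\qquad \xi(0)=\hat x_0-K'y(0),\\
\hat x=\xi+K'y,\qquad \hat\zeta=H\hat x+E(y-C\hat x).
\end{cases}
\end{equation}
If $\nu=p=0$, then $\dot{\hat x}$ contains the correction
$K'\bigl(CAx+CWf(Hx)-CA\hat x-CWf(\hat\zeta)\bigr)$. This is the injection
of~\cite{Annabi}, made exact from $t=0$.

\begin{definition}
\label{def:adm}
The triple $(F,G,R)$ is \emph{$\rho$-admissible} for $\cF(\cD,\cI)$ if the
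following hold.
\begin{enumerate}
\item[\textup{(C1)}] In some norm $|\cdot|$, we have $\mu(F+GDR)\le-\rho$ for
all $D\in\cD$, and $\mu(g_ir_i^\top)\le0$ for all $i\in\cI$.
\item[\textup{(C2)}] There is a nonempty compact convex set $Z$ such that
\[
(\ell^\top g_i)(r_i^\top z)\le-|\ell^\top g_i|
\qquad\text{for all } z\in Z,\ \ell\in N_Z(z),\ i\in\cI .
\]
\end{enumerate}
\end{definition}

Condition (C2) makes the boundary of $Z$ parallel to $g_i$ throughout the slab
$|r_i^\top z|<1$. Up to scale, this is the region where noise can reverse the
sign of the $i$th nonlinear increment. The condition is void if
$\cI=\emptyset$.

\subsection{Design steps}

\begin{enumerate}
\item Let $e=\hat x-x$, $\zeta=\hat\zeta-Hx$ and
$\delta=f(\hat\zeta)-f(Hx)$. Since $e-K'\nu=\xi-Tx$,
\begin{equation}
\label{eq:error}
\frac{d}{dt}(e-K'\nu)=Fe+G\delta+K\nu-Tp,\qquad \zeta=Re+E\nu .
\end{equation}

\item Define $\pi$ by $\dot\pi=-\pi+p$ and $\pi(0)=0$. Integration by parts
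gives
\[
\pi(t)=\ee^{-t}\int_0^tp+\int_0^t\ee^{\tau-t}\Bigl(\int_\tau^tp\Bigr)d\tau .
\]
As $\|\int_\tau^tp\|\le(1+t-\tau)\bar p(t)$, we get $\|\pi(t)\|\le2\bar p(t)$.
Put $\chi=K'\nu-T\pi$ and $\epsilon=e-\chi$. Then $\epsilon$ is absolutely
continuous and
\begin{equation}
\label{eq:eps}
\dot\epsilon=F\epsilon+G\delta+w,\qquad \zeta=R\epsilon+\vartheta,
\end{equation}
where $w=F\chi+K\nu-T\pi$ and $\vartheta=R\chi+E\nu$. The signals
$\chi,w,\vartheta$ are bounded by a multiple of $\bar\nu+\bar p$ that does not
depend on $f$.

\item Choose gains that make $(F,G,R)$ admissible.
Section~\ref{sec:comparison} gives two finite tests, and
Section~\ref{sec:limits} gives explicit gains for node measurements.
\end{enumerate}

The converse statements rest on the following fact about linear systems.

\begin{proposition}[Linear error family]
\label{prop:linear}
Let $M$ be a matrix. Suppose that the solutions of
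\begin{equation}
\label{eq:linear}
\dot z=Fz+GD(t)(Rz+\vartheta)+M\vartheta
\end{equation}
satisfy
$\|z(t)\|\le\kappa\ee^{-\rho t}\|z(0)\|+c\sup_{[0,t]}\|\vartheta\|$
for every smooth diagonal $D(t)\succeq0$ and every smooth $\vartheta$ with
$\vartheta(0)=0$. Then $(F,G,R)$ is $\rho$-admissible for $\Fm$.
\end{proposition}

\begin{proof}
By approximation, the estimate also holds for piecewise constant $D$ and
$\vartheta$.

Take $\vartheta=0$, and let $|z(0)|$ be the supremum of $\ee^{\rho t}\|z(t)\|$
over $t\ge0$ and piecewise constant diagonal $D\succeq0$. This is a norm lying
between $\|\cdot\|$ and $\kappa\|\cdot\|$. Concatenation of signals gives
$|\ee^{t(F+GDR)}|\le\ee^{-\rho t}$ for each constant $D$. In particular,
$\mu(F+d\,g_ir_i^\top)\le-\rho$ for all $d\ge0$. The choice $d=0$ gives
$\mu(F)\le-\rho$. Dividing by $d$ and letting $d\to\infty$ gives
$\mu(g_ir_i^\top)\le0$. This proves (C1).

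Let $Z_0$ be the set of points reached from $0$ by finitely many forward arcs of
the equations
\begin{equation}
\label{eq:flows}
\dot z=g_i(r_i^\top z\pm1),\qquad i=1,\dots,m .
\end{equation}
Given such arcs, divide their durations by $N$ and apply
$D=N\iota_i\iota_i^\top$, $\vartheta=\pm\iota_i$ in~\eqref{eq:linear}. In the
time variable $Nt$, this is~\eqref{eq:flows} with the extra term
$(Fz+M\vartheta)/N$. Letting $N\to\infty$ shows that $\|z\|\le c$ on $Z_0$. The
closed convex hull $Z$ of $Z_0$ is therefore compact. The flows
of~\eqref{eq:flows} are affine and map $Z_0$ into itself, so they map $Z$ into
itself. Hence $\ell^\top g_i(r_i^\top z\pm1)\le0$ for both signs whenever
$\ell\in N_Z(z)$. This is (C2).
\end{proof}

\begin{theorem}[Coupling-independent observer]
\label{thm:main}
Fix gains $K,K',E$ and a rate $\rho>0$.
\begin{enumerate}[(a)]
\item Suppose that $(F,G,R)$ is $\rho$-admissible for $\cF(\cD,\cI)$. Then
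there is a single constant $c$ such that, for every $f\in\cF(\cD,\cI)$, the
maximal solutions of~\eqref{eq:observer} exist as long as the plant's solution
does and satisfy~\eqref{eq:bound}, with
$\kappa=\max_{\|z\|=1}|z|\,/\min_{\|z\|=1}|z|$.

\item For the networks~\eqref{eq:network}, the observer~\eqref{eq:observer}
satisfies~\eqref{eq:bound} for all $s>0$, with $\kappa$ and $c$ independent of
$s$, if and only if $(F,G,R)$ is $\rho$-admissible for $\Fm$. For a single $s$,
it satisfies~\eqref{eq:bound} with some $\kappa,c$ if and only if $(F,G,R)$ is
$\rho$-admissible for $\cF(\cD_s,\emptyset)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Local solutions exist by Carath\'eodory's theorem. Consider one on
$[0,t_*]$, fix $b>\sup_{[0,t_*]}\|\vartheta\|$, and define
\[
V(\epsilon)=\min_{z\in Z}|\epsilon-bz| .
\]
This function is convex and Lipschitz, and it differs from $|\epsilon|$ by at
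most $b\max_Z|z|$.

Fix a time $t\in(0,t_*)$ at which~\eqref{eq:eps} holds and $V\circ\epsilon$ is
differentiable. Almost every time has this property. Let $\ell$ be a
subgradient of $V$ at $\epsilon(t)$. The function
$\tau\mapsto V(\epsilon(\tau))-\ell^\top\epsilon(\tau)$ is minimal at $t$, so
$\dot V=\ell^\top\dot\epsilon$. Write $\epsilon(t)=bz+\omega$ with $z\in Z$ and
$|\omega|=V$. For all $z'\in Z$ and $\omega'\in\R^n$,
\[
|\omega'|\ge V(bz'+\omega')
\ge|\omega|+b\,\ell^\top(z'-z)+\ell^\top(\omega'-\omega).
\]
Taking $\omega'=\omega$ shows that $\ell\in N_Z(z)$. Taking $z'=z$ shows that
$\ell$ is a subgradient of $|\cdot|$ at $\omega$. Thus $\ell^\top v\le|v|$ for
all $v$, and the choice $\omega'=(I+hX)\omega$ with $h\downarrow0$ gives
\begin{equation}
\label{eq:lognorm}
\ell^\top X\omega\le\mu(X)\,|\omega|\qquad\text{for every matrix }X .
\end{equation}

By Assumption~\ref{ass:f}, $\delta=D\zeta+\sum_{i\in\cI}d_i\iota_i$ with
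$D\in\cD$ and $d_i\zeta_i\ge0$. For $i\in\cI$, conditions (C1) and (C2)
and~\eqref{eq:lognorm} give
\[
(\ell^\top g_i)\,\zeta_i
=\ell^\top g_ir_i^\top\omega+b(\ell^\top g_i)(r_i^\top z)
+(\ell^\top g_i)\vartheta_i
\le-(b-|\vartheta_i|)\,|\ell^\top g_i| .
\]
So either $\ell^\top g_i=0$, or $\zeta_i$ is nonzero and has the opposite sign.
In both cases $(\ell^\top g_i)d_i\le0$, whatever the size of $d_i$. Dropping
these terms from $\ell^\top\dot\epsilon$ leaves
\[
\dot V\le\ell^\top(F+GDR)\omega
+\ell^\top\bigl(b(F+GDR)z+GD\vartheta+w\bigr)
\le-\rho V+c_1\bigl(b+\bar\nu(t_*)+\bar p(t_*)\bigr).
\]
The constant $c_1$ depends only on the matrices, the norm and the compact sets
$\cD$ and $Z$. Integrate this inequality, use $e=\epsilon+\chi$, and let $b$
decrease to $\sup_{[0,t_*]}\|\vartheta\|$. The result is
\[
|e(t_*)|\le\ee^{-\rho t_*}|e(0)|+c_2\bigl(\bar\nu(t_*)+\bar p(t_*)\bigr),
\]
with $c_2$ independent of $f$. This gives~\eqref{eq:bound}. It also prevents
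$\xi$ from escaping to infinity while $x$ exists.

(b) Sufficiency follows from (a). Conversely, assume~\eqref{eq:bound} for
$\Sigma_s$. Fix a smooth curve $x$, a smooth $\vartheta$ with $\vartheta(0)=0$,
and a vector $z_0$. For $h>0$ take
\[
p=-h\dot\vartheta,\qquad \nu=hC\vartheta,\qquad \hat x_0=x(0)+hz_0,
\]
and choose $u$ so that $x$ solves $\Sigma_s$. Then
$\bar\nu(t)+\bar p(t)\le h(\|C\|+2)\sup_{[0,t]}\|\vartheta\|$. Since
$T+K'C=I$ and $R+EC=I$, equation~\eqref{eq:error} shows that
$z_h=e/h-\vartheta$ solves
\[
\dot z_h=Fz_h+TA\vartheta
+\frac sh\,G\bigl[\sigma\bigl(x+h(Rz_h+\vartheta)\bigr)-\sigma(x)\bigr],
\qquad z_h(0)=z_0 .
\]
As $h\to0$, $z_h$ tends to the solution of~\eqref{eq:linear} with $M=TA$ and
$D(t)=s\sigma'(x(t))$. That solution therefore obeys the estimate in
Proposition~\ref{prop:linear}, with $c$ replaced by $c(\|C\|+2)+1$. By
Remark~\ref{rem:slopes}, the same holds for every measurable $D(t)\in\cD_s$.

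If the constants do not depend on $s$, Proposition~\ref{prop:linear} applies.
For a single $s$, the norm in its proof, built from signals with values in
$\cD_s$, gives $\mu(F+GDR)\le-\rho$ on $\cD_s$.
\end{proof}

\begin{remark}[Condition (C2) is not redundant]
Let $F=-I$, $R=I$, $g_1=(-1,-1)$ and $g_2=(1,-1)$. Then \textup{(C1)} holds for
$\Fm$ in the $\ell^1$ norm. A set $Z$ as in \textup{(C2)} would be invariant
under the flows~\eqref{eq:flows}, by Nagumo's theorem~\cite{Blanchini}, and
under their limits as $t\to\infty$. These limit maps send any point to some
$(\alpha,-1)$, then to $(-1,-\alpha-2)$, and then to $-(\alpha+4,-1)$.
Repeating the last two steps with opposite signs, and so on, shows that $Z$
would be unbounded.
\end{remark}

\section{Comparison with the Lur'e-type LMIs}
\label{sec:comparison}

In the notation~\eqref{eq:shorthand}, the LMI of~\cite{Annabi} asks for
$P\succ0$, diagonal $\Lambda\succ0$ and $q>0$ with
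\begin{equation}
\label{eq:LMI}
\begin{pmatrix}
\He\{PF\}+qI & PG+R^\top\Gamma\Lambda\\
G^\top P+\Lambda\Gamma R & -2\Lambda
\end{pmatrix}\preceq0 .
\end{equation}
The classical LMI is the case $K'=0$. For unbounded slopes,
\cite{AK} imposes instead an equality of the form
\begin{equation}
\label{eq:align}
Pg_i=-\theta_ir_i,\qquad \theta_i\ge0,\quad i\in\cI .
\end{equation}
Both certificates imply admissibility. Equality~\eqref{eq:align} corresponds to
normal reflection in the Skorokhod problem, where the existence of $Z$ is
known~\cite{DI}; see also~\cite{ADW}. For completeness we include a
construction, modelled on the one used for polyhedral play
operators~\cite{Krejci}.

\begin{proposition}[Inclusion of the LMI conditions]
\label{prop:inclusion}
If~\eqref{eq:LMI} and~\eqref{eq:align} hold, then $(F,G,R)$ is
$\rho$-admissible for $\cF(\cD_{\Gamma,\Lambda},\cI)$, with
$|z|=(z^\top Pz)^{1/2}$ and $\rho=q/(2\lambda_{\max}(P))$. For $\cD=\{0\}$,
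\eqref{eq:LMI} may be replaced by $\He\{PF\}+qI\preceq0$.
\end{proposition}

\begin{proof}
Evaluate~\eqref{eq:LMI} at $(z,DRz)$ and use~\eqref{eq:sector}. This gives
$\He\{P(F+GDR)\}\preceq-qI$ for all $D\in\cD_{\Gamma,\Lambda}$. Moreover
$Pg_ir_i^\top=-\theta_ir_ir_i^\top\preceq0$. So (C1) holds.

For (C2), change coordinates so that $P=I$. We need a set on which
$\pm\ell^\top r_i>0$ implies $\pm r_i^\top z\ge1$. We may assume that some
$r_i$ with $i\in\cI$ is nonzero. Let $Y$ range over the finitely many subspaces
$\bigcap_{i\in\cJ}r_i^\perp$ with $\cJ\subseteq\cI$, including $\R^n$, and let
$\Pi_Y$ be the orthogonal projector onto $Y$. Let $\alpha$ be the smallest
nonzero value of $\|\Pi_Yr_i\|$ and $\beta$ the largest value of $\|r_i\|$, for
$i\in\cI$. Define
\[
m_0=0,\qquad m_{j+1}=m_j+\alpha^{-2}\bigl(1+\beta\sqrt{m_j}\bigr)^2,\qquad
Z=\bigl\{z:\|\Pi_Yz\|^2+m_{\operatorname{codim}Y}\le m_n+1
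\text{ for all }Y\bigr\}.
\]
This set is compact and convex, and all its constraints are strict at $0$.
Hence each $\ell\in N_Z(z)$ is a nonnegative combination of vectors $\Pi_Yz$
whose constraints are active.

If $\ell^\top r_i>0$, then $r_i^\top\Pi_Yz>0$ for some active $Y$, say of
codimension $j$. Comparison with the constraint for $\R^n$ gives
$\|z-\Pi_Yz\|^2\le m_j$. Comparison with the constraint for
$Y'=Y\cap r_i^\perp$, which has codimension $j+1$, gives
\[
\frac{(r_i^\top\Pi_Yz)^2}{\|\Pi_Yr_i\|^2}
=\|\Pi_Yz\|^2-\|\Pi_{Y'}z\|^2\ge m_{j+1}-m_j .
\]
Thus $r_i^\top\Pi_Yz\ge1+\beta\sqrt{m_j}$, and so $r_i^\top z\ge1$. The other
sign follows from $Z=-Z$.
\end{proof}

With $\cI=\emptyset$, any gains certified in~\cite{Annabi} can therefore be
used in~\eqref{eq:observer}. They give the same rate and the same overshoot
$(\lambda_{\max}(P)/\lambda_{\min}(P))^{1/2}$. No compact set,
differentiability or reconstruction time is needed, and the noise enters
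linearly.

\begin{remark}[Relaxing the equality]
For unbounded slopes, \cite{Annabi} suggests using $PG+R^\top\Lambda$ and
$-\varepsilon I$ as the second block column of~\eqref{eq:LMI}. That inequality
does not certify convergence. For $n=1$, $A=-1$, $W=H=1$ and $C=0$, it holds
with $P=\Lambda=q=\varepsilon/4$, yet $f=2\tanh$ produces three
indistinguishable equilibria.
\end{remark}

The next test uses no quadratic form. It corresponds to the generalized
Harrison--Reiman class of reflection matrices~\cite{HR,DI}.

\begin{proposition}[Diagonal dominance]
\label{prop:dominant}
Let $A=-aI$ with $a>0$, and let $H=I$, $E=0$ and $K=aK'$. Let $\cJ$ index the
nonzero columns of $G$. Suppose that there are $b_j>0$ with
\[
G_{ii}b_i+\sum_{j\in\cJ\setminus\{i\}}|G_{ij}|b_j\le-1,\qquad i\in\cJ .
\]
Then $(F,G,R)$ is $a$-admissible for $\Fm$.
\end{proposition}

\begin{proof}
Here $F=-aI$ and $R=I$, and we may assume $\cJ\ne\emptyset$. The principal
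submatrix $Q$ of $G$ indexed by $\cJ$ is invertible, by diagonal dominance. So
each $z$ is uniquely of the form $\sum_{j\in\cJ}\omega_jg_j+z'$ with $z'$
vanishing on $\cJ$. Set $|z|=\max_j|\omega_j|/b_j+\|z'\|$. For $i\in\cJ$, the
map $I+hg_i\iota_i^\top$ only replaces $\omega_i$ by $\omega_i+h(Q\omega)_i$.
For small $h>0$ this does not increase the norm, which proves (C1).

Take $Z=\{\sum_{j\in\cJ}\omega_jg_j:|\omega_j|\le b_j\}$. If $\ell\in N_Z(z)$
and $\pm\ell^\top g_i>0$, then $\omega_i=\pm b_i$. Hence
$\pm z_i=\pm(Q\omega)_i\le-1$, which is (C2).
\end{proof}

When $C=[I\ 0]$, we partition vectors and matrices into the $n_y$ measured
nodes (index $1$) and the $k=n-n_y$ hidden nodes (index $2$).

\begin{proposition}[Generic infeasibility of the LMI]
\label{prop:generic}
Let $A=-aI$ with $a>0$, $H=I$ and $C=[I\ 0]$. Suppose that $l=k-n_y$ is
positive and $\binom l2\ge k$. Then, for almost every $W$ and all sufficiently
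large $s$, \eqref{eq:LMI} with $\Gamma=sI$ has no solution
$(P,\Lambda,q,K,K',E)$.
\end{proposition}

\begin{proof}
Write $W_{12}=[X\ Y]$ with $X$ square. For almost every $W$, the block $X$ is
invertible, and the $l$ columns of
$U=\bigl(\begin{smallmatrix}-X^{-1}Y\\ I\end{smallmatrix}\bigr)$ span
$\ker W_{12}$. For $\alpha\in\mathbb C^l$ and $\omega\in\R$, put
$\delta=(0,U\alpha)$ and $e=W\delta/(a+\jj\omega)$. Then $Ce=0$, so $Re=e$ and
$Fe+G\delta=\jj\omega e$ for all gains. Evaluating~\eqref{eq:LMI} at
$(e,\delta)$ gives
\[
\operatorname{Re}\frac{\alpha^*U^\top\Lambda_{22}W_{22}U\alpha}{a+\jj\omega}
\le\frac1s\,\alpha^*U^\top\Lambda_{22}U\alpha .
\]
Suppose that solutions exist along a sequence $s\to\infty$. Divide by the trace
of $\Lambda_{22}$ and pass to a subsequence on which the normalized matrices
tend to $\Lambda_\infty=\diag(\lambda_i)\ne0$. The limit of the left side is
nonpositive for all $\omega$, which forces its numerator to be real for all
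$\alpha$. So $U^\top\Lambda_\infty W_{22}U$ is symmetric. If $u_i^\top$ and
$v_i^\top$ are the rows of $U$ and $V=W_{22}U$, this reads
$\sum_i\lambda_i(u_iv_i^\top-v_iu_i^\top)=0$. The Gram determinant of these $k$
skew-symmetric matrices therefore vanishes.

That determinant is a rational function of $W$, so it suffices to find one $W$
where it is nonzero. Since $k\le\binom l2$, we can choose the pairs $(u_i,v_i)$
among the basis vectors of $\R^l$ so that the $k$ matrices are independent.
Perturb $U$ slightly to make its last $l$ rows invertible, and multiply $U$ and
$V$ on the right by the inverse of that block. Independence is preserved, and
now $U=\bigl(\begin{smallmatrix}U_1\\ I\end{smallmatrix}\bigr)$. Take
$W_{12}=[I\ \ {-U_1}]$ and $W_{22}=[0\ \ V]$.
\end{proof}

\begin{remark}[The inclusion is strict]
The dimension condition holds, for example, with six nodes and one sensor.
Consider the nonempty open set of matrices $W$ for which $W_{11}$ is invertible
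and $W_{22}-W_{21}W_{11}^{-1}W_{12}$ is strictly row diagonally dominant with
negative diagonal. On this set, Proposition~\ref{prop:dominant} applies with
$K'=WC^\top W_{11}^{-1}$. One choice of gains then gives~\eqref{eq:bound} for
every $s$, with fixed constants. For almost all of these networks,
\eqref{eq:LMI} is infeasible at large $s$.
\end{remark}

\section{Limits under noise and model disturbances}
\label{sec:limits}

We now allow arbitrary estimators. The starting point is the usual argument
that an observer implies detectability~\cite{SW,SM1}, followed by a
linearization.

\begin{proposition}[Indistinguishable trajectories]
\label{prop:two}
Let $H=B=I$. Let $f$ be Lipschitz, and $C^1$ near a smooth curve $x^0$, and put
$D(t)=f'(x^0(t))$. If some estimator satisfies~\eqref{eq:bound}, then every
solution of $\dot\eta=(A+WD(t))\eta+p$ satisfies
\begin{equation}
\label{eq:two}
\|\eta(t)\|\le\kappa\ee^{-\rho t}\|\eta(0)\|
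+c\Bigl(\sup_{[0,t]}\|C\eta\|+\bar p(t)\Bigr).
\end{equation}
For $\Sigma_s$, this holds for every measurable $D(t)\in\cD_s$.
\end{proposition}

\begin{proof}
Choose $u$ so that $x^0$ is an undisturbed solution. By~\eqref{eq:bound}, the
data $(x^0(0),u,Cx^0)$ produce the estimate $x^0$. Let $x^h$ be the solution
with the same input, disturbance $hp$ and initial state $x^0(0)+h\eta(0)$. With
the noise $\nu=C(x^0-x^h)$ it generates the same data, hence the same estimate.
Apply~\eqref{eq:bound} to $x^h$, divide by $h$, and use
$(x^h-x^0)/h\to\eta$ as $h\downarrow0$. The last claim follows from
Remark~\ref{rem:slopes}.
\end{proof}

For the rest of this section, $C=[I\ 0]$ with $1\le n_y<n$, and $W_{11}$ is
invertible. Define
\[
L=W_{21}W_{11}^{-1},\qquad S=W_{22}-LW_{12},\qquad
A_S=A_{22}-LA_{12},\qquad J=A_{21}-LA_{11},
\]
and the gains
\begin{equation}
\label{eq:gains}
K'=\begin{pmatrix}I\\ L\end{pmatrix},\qquad
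K=\begin{pmatrix}\rho I\\ J\end{pmatrix},\qquad E=0 .
\end{equation}
They give $F=\diag(-\rho I,A_S)$, $G=\diag(0,S)$ and $R=I$.

\begin{theorem}[Optimality among all estimators]
\label{thm:all}
Consider the networks~\eqref{eq:network} with $C=[I\ 0]$ and $W_{11}$
invertible. For each $\rho>0$ the following are equivalent.
\begin{enumerate}[(i)]
\item There are $\kappa,c$ such that, for every $s>0$, some estimator for
$\Sigma_s$ satisfies~\eqref{eq:bound}.
\item The triple $(A_S,S,I)$ is $\rho$-admissible for $\Fm$ on $\R^k$.
\item The observer~\eqref{eq:observer} with gains~\eqref{eq:gains}
satisfies~\eqref{eq:bound} for every $f\in\Fm$, with constants independent
of $f$.
\end{enumerate}
Moreover, if \textup{(i)} holds with constants $\kappa,c$, then this observer
satisfies~\eqref{eq:bound} for every $\Sigma_s$ with the same $\kappa$ and
$\rho$, and with noise gain $2+(1+2\|L\|+\|J\|)\,c$.
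\end{theorem}

\begin{proof}
(ii)$\Rightarrow$(iii). If $|\cdot|$ and $Z$ certify (ii), then
$\|z_1\|+|z_2|$ and $\{0\}\times Z$ certify that $(F,G,R)$ is admissible. Apply
Theorem~\ref{thm:main}(a).

(iii)$\Rightarrow$(i). This holds because $s\sigma\in\Fm$.

(i)$\Rightarrow$(ii). The idea is that, at strong coupling, a deviation of
order $1/s$ in the measured nodes can cancel everything they receive from the
hidden ones. Let $D_2(t)\succeq0$ be smooth and diagonal, let $\tilde p$ be
smooth, and let
\begin{equation}
\label{eq:hidden}
\dot\eta_2=\bigl(A_S+SD_2(t)\bigr)\eta_2+\tilde p .
\end{equation}
Put
\[
\psi=-W_{11}^{-1}(A_{12}+W_{12}D_2)\eta_2,\qquad
\eta_1=\psi/s,\qquad D=\diag(sI,D_2).
\]
The two blocks of $(A+WD)\eta$ are $A_{11}\eta_1$ and
$A_{21}\eta_1+(A_S+SD_2)\eta_2$. Hence $\dot\eta=(A+WD)\eta+p$ with
\begin{equation}
\label{eq:lift}
p=\begin{pmatrix}0\\ \tilde p\end{pmatrix}
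+\frac1s\begin{pmatrix}\dot\psi-A_{11}\psi\\ -A_{21}\psi\end{pmatrix},
\qquad C\eta=\frac{\psi}{s}.
\end{equation}
On a fixed interval $[0,t]$ we have $D\in\cD_s$ for large $s$, and $\psi$ does
not depend on $s$. Letting $s\to\infty$ in~\eqref{eq:two} gives
\begin{equation}
\label{eq:hiddenbound}
\|\eta_2(t)\|\le\kappa\ee^{-\rho t}\|\eta_2(0)\|+c\,\bar{\tilde p}(t).
\end{equation}
Now take $\tilde p=\dot\vartheta$ with $\vartheta(0)=0$, so that
$\bar{\tilde p}(t)\le2\sup_{[0,t]}\|\vartheta\|$. Then $z=\eta_2-\vartheta$
solves~\eqref{eq:linear} for the triple $(A_S,S,I)$, with $M=A_S$.
Proposition~\ref{prop:linear}, with the constant $2c+1$, gives (ii).

It remains to compare the constants. For $\Sigma_s$ and the
gains~\eqref{eq:gains}, we have $\delta_2=D_2(t)e_2$ with $D_2\succeq0$
diagonal, measurable and bounded. So~\eqref{eq:error} becomes
\[
\frac d{dt}(e_1-\nu)=-\rho(e_1-\nu),\qquad
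\frac d{dt}(e_2-L\nu)=(A_S+SD_2)e_2+J\nu+Lp_1-p_2 .
\]
The first equation gives
$\|e_1(t)\|\le\ee^{-\rho t}\|e_1(0)\|+2\bar\nu(t)$. Regard the second as a
linear equation with data $D_2,\nu,p$. For smooth data it
is~\eqref{eq:hidden} with $\tilde p=L\dot\nu+J\nu+Lp_1-p_2$, and
\eqref{eq:hiddenbound} yields
\[
\|e_2(t)\|\le\kappa\ee^{-\rho t}\|e_2(0)\|
+c\,(2\|L\|+\|J\|)\,\bar\nu(t)+c\,(1+\|L\|)\,\bar p(t).
\]
This extends to general data. To see it, approximate $p$ in $L^1$, and $D_2$
and $\nu$ boundedly almost everywhere, keeping the values $\nu(0)$, $\nu(t)$
and the bound $\bar\nu(t)$. Finally $\kappa\ge1$, by~\eqref{eq:hiddenbound} at
$t=0$. The two estimates combine by the triangle inequality in $\R^2$.
\end{proof}

\begin{remark}[Role of the disturbance norm]
If \textup{(i)} is assumed only with $\sup\|p\|$ in place of $\bar p$, the
proof with $\tilde p=0$ still gives \textup{(C1)}. Our proof that
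\textup{(C2)} is necessary does use $\bar p$. The lower bounds below hold for
either norm, since Proposition~\ref{prop:two} does and their proofs bound $p$
pointwise.
\end{remark}

\begin{proposition}[Linear growth of the noise gain]
\label{prop:lower}
In the setting of Theorem~\ref{thm:all}, suppose that
$\dot\eta_2=(A_S+SD_2(t))\eta_2$ has an unbounded solution on $[0,\infty)$ for
some constant or smooth periodic diagonal $D_2\succeq0$. Then there is $c_0>0$
such that, for all $s\ge\sup\|D_2\|$, every estimator for $\Sigma_s$
satisfying~\eqref{eq:bound} has $c\ge c_0s$. This is so even if $\kappa$ and
$\rho>0$ depend on $s$.
\end{proposition}

\begin{proof}
Use~\eqref{eq:lift} with $\tilde p=0$. As $D_2$ and $\dot D_2$ are bounded,
both $\|C\eta\|$ and $\|p\|$ are at most $c_1\|\eta_2\|/s$, with $c_1>0$
independent of $s$. Choose $t_j\to\infty$ such that
$\|\eta_2(t_j)\|=\sup_{[0,t_j]}\|\eta_2\|\to\infty$. Dividing~\eqref{eq:two} at
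$t_j$ by $\|\eta_2(t_j)\|$ gives $1\le2c_1c/s$ in the limit.
\end{proof}

\section{Examples}
\label{sec:examples}

We take the Wilson--Cowan drift $A=-aI$ with $a>0$. All three cases are treated
analytically.

\subsection{Case 1: Node measurements and a Metzler Schur complement}

In the setting of Theorem~\ref{thm:all}, suppose that $S$ is invertible and has
nonnegative off-diagonal entries. Here $A_S=-aI$.

If $S$ is Hurwitz, then $b=-S^{-1}(1,\dots,1)^\top$ is positive.
Proposition~\ref{prop:dominant} applies to the gains~\eqref{eq:gains} with
$\rho=a$, and the noise gain is bounded in $s$.

Otherwise $S$ has a positive eigenvalue, by the Perron--Frobenius theorem.
Proposition~\ref{prop:lower} with a large scalar $D_2$ then gives $c\ge c_0s$
for every estimator and all large $s$. This order is attained when $W_{12}$ has
full column rank. Indeed, choose $L'$ with $L'W_{12}=W_{22}$, and take
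$K'=\bigl(\begin{smallmatrix}I\\ L'\end{smallmatrix}\bigr)$, $K=aK'$ and
$E=C^\top$. Then $F=-aI$, the last $k$ columns of $G$ vanish, and the measured
block of $\zeta$ equals $\nu$. So $\|G\delta\|\le s\|G\|\bar\nu$,
and~\eqref{eq:eps} gives $c=O(s)$.

For instance, measure the excitatory node of the pair
$W=\bigl(\begin{smallmatrix}2&-1\\1&-\gamma\end{smallmatrix}\bigr)$, for which
$S=\frac12-\gamma$. The best noise gain is of exact order $s$ if
$\gamma<\frac12$. It is bounded if $\gamma>\frac12$, although $W$ then has a
positive eigenvalue.

\subsection{Case 2: Mixed outputs with one hidden direction}

Consider $\Sigma_s$ with $W$ invertible and any $C$ of rank $n-1$. Let $v$ span
$\ker C$, and put $\beta=W^{-1}v$. We claim that bounds independent of $s$ are
achievable if and only if $\beta_iv_i<0$ for some $i$.

Given such an index, the matrix $T=v\,\iota_i^\top W^{-1}/\beta_i$ fixes $v$,
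so it equals $I-K'C$ for some $K'$. Then $G=v\,\iota_i^\top/\beta_i$ has one
nonzero column, with $G_{ii}<0$. Proposition~\ref{prop:dominant} applies.

If there is no such index, put $(\eta_i,D_{ii})=(v_i,\,a\beta_i/v_i)$ where
$v_i\ne0$, and $(\eta_i,D_{ii})=(a\beta_i/s,\,s)$ elsewhere. For large $s$ the
diagonal matrix $D$ lies in $\cD_s$, and $WD\eta=av$. The constant vector
$\eta$ thus solves the equation of Proposition~\ref{prop:two} with
$p=a(\eta-v)$. Both $p$ and $C\eta$ are $O(1/s)$, while $\|\eta\|\ge\|v\|$.
Letting $t\to\infty$ in~\eqref{eq:two} gives $c\ge c_0s$ for every estimator.

\subsection{Case 3: A nonlinearity that is not component-wise}

Monotonicity alone, without the component-wise structure, does not give a
uniform noise gain. Identify $\R^4$ with $\mathbb C^2$ and take
\[
a=1,\qquad H=B=I,\qquad y=x_1+\nu,\qquad
W=\begin{pmatrix}\jj&0\\ \jj&-1\end{pmatrix}.
\]
Then $S=-I$, so the gains~\eqref{eq:gains} with $\rho=1$ work uniformly over
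$\Fm$. Now let $f(x)=s(\sat x_1,\sat x_2)$ with $s>1$, where $\sat$ is the
projection onto the unit disc. Each block is the gradient of a convex function
and satisfies~\eqref{eq:sector} with $\Gamma=sI$ and $\Lambda=I$. We show that
the best noise gain is of exact order $\sqrt s$.

With the same gains, $F=-I$ and
\[
\epsilon^\top G\delta=-(\zeta_2-\vartheta_2)^\top\delta_2
\le-\|\delta_2\|^2/s+\|\vartheta\|\,\|\delta_2\|\le s\|\vartheta\|^2/4 .
\]
Hence $\frac d{dt}\|\epsilon\|^2\le-\|\epsilon\|^2+\|w\|^2+s\|\vartheta\|^2/2$.
This gives~\eqref{eq:bound} with rate $\frac12$ and $c=O(\sqrt s)$.

For the lower bound, let $\omega=\sqrt s$ and
\[
\eta_1=-\jj\,\ee^{\jj\omega t},\qquad
\eta_2=\eta_1+\tfrac\omega3\,\ee^{\jj\omega t},\qquad
\delta_1=\omega\eta_1,\qquad
\delta_2=-(1+\jj\omega)\tfrac\omega3\,\ee^{\jj\omega t}.
\]
Then $\dot\eta=-\eta+W\delta+p$ with $p=(\eta_1,\eta_1)$. Viewed as real
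vectors, these signals satisfy
\[
\delta_1^\top\eta_1=\omega>1=\frac{\|\delta_1\|^2}{s},\qquad
\delta_2^\top\eta_2=\frac{2s}9>\frac{1+s}9=\frac{\|\delta_2\|^2}{s}.
\]
So the smooth curves
$x_i^0=\jj\,s\,(\delta_i^\top\eta_i)\,\delta_i/\|\delta_i\|^3$ stay outside the
closed unit disc. The Jacobian of $s\sat$ at $x_i^0$ is
$\delta_i\delta_i^\top/(\delta_i^\top\eta_i)$, and therefore
$f'(x^0)\eta=\delta$. We have $\|C\eta\|=1$, $\|p\|=\sqrt2$ and
$\|\eta\|\ge\sqrt s/3$. Letting $t\to\infty$ in~\eqref{eq:two} gives
$c\ge\sqrt s/8$ for every estimator.

\section{Conclusion}
\label{sec:conclusion}

We have studied when injection of a nonlinear output yields error bounds that
do not depend on the coupling. The results are:
\begin{enumerate}[(i)]
\item a global estimate, linear in the noise and uniform over the class
$\cF(\cD,\cI)$, under a condition strictly weaker than the LMI
of~\cite{Annabi} (Theorem~\ref{thm:main}(a) and
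Section~\ref{sec:comparison});
\item necessity of that condition for the bound~\eqref{eq:bound}, for given
gains and the networks~\eqref{eq:network} (Theorem~\ref{thm:main}(b));
\item for node measurements of these networks with $W_{11}$ invertible, a
characterization valid for all causal estimators, and explicit gains that match
their rate and overshoot (Theorem~\ref{thm:all});
\item examples in which the best noise gain is bounded, of order $\sqrt s$, or
of order $s$ (Section~\ref{sec:examples}).
\end{enumerate}
Two questions are not settled here. For a general output matrix, our necessity
result covers only observers of the form~\eqref{eq:observer}. Also, our finite
tests for (C1) and (C2) are only sufficient in general.

\end{document}
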